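\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[The error bound for penalised random Fourier features]{A short proof of the error bound for random Fourier features with a derivative penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the bound of Kiessling, Str\"om and Tempone on the generalisation error of random Fourier features $\beta(\pmb x)=\sum_{k=1}^K\beta_ke^{i\omega_k\cdot\pmb x}$ with a penalty $\|\cL\beta\|_{L^2}^2$, where $\cL$ is a differential operator. Both the bound and the sampling distribution that minimises it follow from the variance of a sample mean and a single H\"older inequality. No moment condition on the sampling distribution and no variational argument is needed. The proof also repairs a step in the original argument which fails for repeated frequencies. Our constant is explicit. It is independent of $K$ if the target $f$ satisfies $\cL f=0$, or if the penalty is evaluated term by term as in the original algorithm. Otherwise it grows linearly in $K$, and we show that this cannot be avoided.
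\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
When a velocity field is reconstructed from a small number of measurements, physical knowledge can make up for some of the missing data. One way to supply it is to penalise derivatives of the reconstruction, such as its divergence. Kiessling, Str\"om and Tempone \cite{kst} combine such penalties with random Fourier features \cite{rahimi} to interpolate near-surface wind. Their main theoretical result, the proposition in the appendix of \cite{kst}, has two parts. Part (a) bounds the expected loss in terms of the distribution $\rho$ of the frequencies. Part (b) says that the bound is smallest when $\rho$ is proportional to the size of the Fourier coefficients of the target.

Bounds of this type rest on the sampling argument of Maurey \cite{pisier} and Barron \cite{barron}, in which the target is written as an expectation and replaced by a sample mean. The closest predecessor of \cite{kst} is the work \cite{kammonen}, which treats a Tikhonov penalty on the amplitudes. The optimal distribution is the classical one from importance sampling \cite{kahn}. It is derived by a first variation in \cite{kst}, \cite[Theorem~2.2]{kammonen} and \cite[Lemma~3.2]{deep}, and by convexity and first order conditions in \cite{welper}. For the plain Monte Carlo variance there is also a textbook proof by Jensen's inequality \cite[Section~3.3]{robert}. A derivative penalty adds a difficulty, since it weights each frequency by an unbounded polynomial. The authors of \cite{kst} meet it by confining $\rho$ to a family with uniformly bounded moments and estimating the polynomial one monomial at a time.

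In this paper we keep the sampling argument and replace the remaining estimates by one H\"older inequality. Its exponents are chosen so that the polynomial is averaged against the spectrum of the target instead of against $\rho$. The moment conditions on $\rho$ then disappear, and the same inequality with the polynomial replaced by $1$ gives part (b). Sections~\ref{sec:problem} and~\ref{sec:models} fix the setting. Section~\ref{sec:results} summarises the results, and Section~\ref{sec:discussion} compares them with earlier work. The formal statements and complete proofs are in the Appendix.

\section{Problem formulation}\label{sec:problem}
Let $X=[0,2\pi]^2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|g\|_{L^2}^2=\int_X\|g(\pmb x)\|^2\,\mathrm d\pmb x$.

\subsection{Data}
An observation is a pair $(\pmb x,\pmb u)$ with $\pmb u=f(\pmb x)+\epsilon$. The position $\pmb x$ has an arbitrary distribution on $X$. The noise $\epsilon\in\R^2$ is independent of $\pmb x$, with $\E[\epsilon]=0$ and $\E[\|\epsilon\|^2]=\sigma^2$. The target is
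\[
f(\pmb x)=\frac1{2\pi}\sum_{\omega\in\Z^2}\hat f(\omega)e^{i\omega\cdot\pmb x},
\qquad 0<A:=\sum_{\omega\in\Z^2}\|\hat f(\omega)\|<\infty,
\]
and its normalised spectrum is the probability distribution $\rho_*(\omega):=\|\hat f(\omega)\|/A$.

\subsection{Quality of fit}
Given $\lambda\ge0$, a reconstruction $\beta$ is judged by the loss
\[
\ell(\beta(\pmb x),\pmb u)=\|\beta(\pmb x)-\pmb u\|^2+\lambda\|\cL\beta\|_{L^2}^2,
\qquad \cL=\sum_{|\alpha|\le d}c_\alpha\partial^\alpha .
\]
The $c_\alpha$ are constant matrices of a common size, with two columns. This covers scalar operators acting componentwise and the divergence. By stacking operators, it also covers the sum of a Sobolev penalty and a divergence penalty. The symbol $p(\omega)=\sum_\alpha c_\alpha(i\omega)^\alpha$ satisfies $\cL(be^{i\omega\cdot\pmb x})=p(\omega)b\,e^{i\omega\cdot\pmb x}$ for $b\in\C^2$. Our only further assumption on $f$ is
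\begin{equation}\label{eq:kappa}
\kappa:=\Big(\sum_{\omega\in\Z^2}\|p(\omega)\|^3\rho_*(\omega)\Big)^{2/3}<\infty .
\end{equation}
Since $\|p\|\le1+\|p\|^3$, the series $\cL f(\pmb x)=\frac1{2\pi}\sum_\omega p(\omega)\hat f(\omega)e^{i\omega\cdot\pmb x}$ then converges absolutely.

\section{Models}\label{sec:models}
\subsection{Random Fourier features}
Let $\rho$ be any probability distribution on $\Z^2$ which is positive wherever $\hat f\ne0$. Draw $\pmb\omega=(\omega_1,\dots,\omega_K)$ from $\rho$, independently of each other and of the data. The model and its generalisation error are
\[
\beta(\pmb x)=\sum_{k=1}^K\beta_ke^{i\omega_k\cdot\pmb x},\qquad
R_K(\rho)=\E\Big[\min_{\pmb\beta\in\C^{2K}}\E\big[\ell(\beta(\pmb x),\pmb u)\mid\pmb\omega\big]\Big],
\]
where $\pmb\beta=(\beta_1,\dots,\beta_K)$. The minimum exists, being that of a finite-dimensional least squares problem. Inside an expectation, $\omega$ denotes a single frequency drawn from $\rho$.

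\begin{remark}\label{rem:P}
The setting of \cite{kst} is a special case. There, both $\rho$ and $\rho_*$ belong to the family $\mathcal P$ of strictly positive distributions whose coordinates have absolute moments less than $C$ up to order $4d$. With $c=\sum_\alpha\|c_\alpha\|$ we have $\|p(m,n)\|^3\le c^3(1+|m|^{3d}+|n|^{3d})$. Hence $\rho_*\in\mathcal P$ gives \eqref{eq:kappa} with $\kappa\le c^2(1+2C)^{2/3}$, a number that depends only on $\cL$ and $C$.
\end{remark}

\subsection{The termwise penalty}
The algorithm in \cite[Section~3.1]{kst} evaluates the penalty one feature at a time. Up to normalisation, it replaces $\|\cL\beta\|_{L^2}^2$ by the \textit{termwise penalty}
\begin{equation}\label{eq:termwise}
\sum_{k=1}^K\big\|\cL(\beta_ke^{i\omega_k\cdot\pmb x})\big\|_{L^2}^2 .
\end{equation}
The two agree when the frequencies are distinct. Samples from a discrete distribution may coincide, so we treat both penalties.

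\section{Results}\label{sec:results}
Proposition~\ref{prop:main} in the Appendix proves the bound of \cite{kst},
\begin{equation}\label{eq:bound}
R_K(\rho)\le\frac{1+\lambda\overline C}{(2\pi)^2K}
\sqrt{\E\left[\frac{\|\hat f(\omega)\|^4}{\rho(\omega)^4}\right]}
+\sigma^2-\frac1K\E\big[\|f(\pmb x)\|^2\big],
\end{equation}
for every $K\ge1$ and every $\rho$ as above. It also shows that $\rho_*$ is the unique minimiser of the right-hand side. The statement in \cite{kst} asks for some $\overline C>0$. We obtain the following values, none of which depends on $\rho$, $\lambda$ or the distribution of $\pmb x$. Any larger value also works.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Penalty & Target & $\overline C$\\
\hline
$\|\cL\beta\|_{L^2}^2$ & any & $(2\pi)^2\big(\kappa+(K-1)\|\cL f\|_{L^2}^2/A^2\big)$\\
$\|\cL\beta\|_{L^2}^2$ & $\cL f=0$ & $(2\pi)^2\kappa$\\
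termwise & any & $(2\pi)^2\kappa$\\
\hline
\end{tabular}
\end{center}
\medskip

The second row covers an incompressible flow with the divergence penalty. It is natural to read \cite{kst} as claiming a constant independent of $K$ in the first row as well. That reading is false. Proposition~\ref{prop:sharp} shows that $\overline C$ must in general grow linearly in $K$, and that the slope in the table is the smallest possible for a constant independent of $\lambda$.

\section{Discussion}\label{sec:discussion}
The trial amplitudes and the variance identity \eqref{eq:variance} in our proof are those of the standard sampling argument, as used in \cite{kst,kammonen}. From there, the proof in \cite{kst} applies Jensen's inequality to the misfit and the Cauchy--Schwarz inequality to the penalty. It then expands a polynomial of degree $4d$ and bounds each mixed moment by H\"older's inequality. Part (b) takes a change of variables, a first variation and an appeal to convexity. Here all of these steps are replaced by inequality \eqref{eq:holder}, combined with the textbook observation that an importance weight has second moment at least one \cite{robert}.

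Shortening the earlier steps one at a time would not remove the family $\mathcal P$. The Cauchy--Schwarz step produces the factor $\E[\|p(\omega)\|^4]^{1/2}$, which depends on $\rho$ and must be bounded uniformly before part (b) can be addressed. The factor $\kappa$ produced by \eqref{eq:holder} does not involve $\rho$ at all. It also uses only $3d$ moments of $\rho_*$ instead of $4d$.

The dependence on $K$ goes unnoticed in \cite{kst} because the proof there bounds $\|\cL\beta\|_{L^2}^2$ by \eqref{eq:termwise}. This fails for repeated frequencies: if all $K$ terms of $\beta$ are equal, the former is $K$ times the latter. For the trial amplitudes, the expected difference between the two is exactly $(1-\frac1K)\|\cL f\|_{L^2}^2$. The rate $1/K$ survives once this is accounted for. Indeed, whenever the expectation under the root in \eqref{eq:bound} is finite, estimate \eqref{eq:strong} gives
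\[
R_K(\rho)\le\sigma^2+\lambda\|\cL f\|_{L^2}^2+\mathcal O(1/K),
\]
and the first two terms are the expected loss of the true field $f$.

\section{Conclusion}
We derived the error bound and the optimal distribution of \cite{kst} from one identity and one inequality, under weaker assumptions and with an explicit constant whose growth in $K$ is optimal. The recommendation of \cite{kst} to sample frequencies in proportion to $\|\hat f\|$ stands, and this choice is the only one that minimises the bound.

\section{Appendix}
Throughout, the setting is that of Sections~\ref{sec:problem} and~\ref{sec:models}.

\begin{proposition}\label{prop:main}
Let $K\ge1$ and $\lambda\ge0$.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:bound} holds with
\[
\overline C=(2\pi)^2\left(\kappa+(K-1)\frac{\|\cL f\|_{L^2}^2}{A^2}\right).
\]
For the termwise penalty \eqref{eq:termwise}, it holds with $\overline C=(2\pi)^2\kappa$.
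\item[(b)] In both cases, the right-hand side of \eqref{eq:bound} has the unique minimiser
\[
\rho(\omega)=\rho_*(\omega)=\frac{\|\hat f(\omega)\|}{\sum_{\omega'\in\Z^2}\|\hat f(\omega')\|}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w=\rho_*(\omega)/\rho(\omega)$ and $D=\E[w^4]$, so that the square root in \eqref{eq:bound} equals $A^2D^{1/2}$. We may assume $D<\infty$, since otherwise the bound is infinite. For any $h\colon\Z^2\to[0,\infty)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[h^2w^2]=\E\big[(h^3w)^{2/3}(w^4)^{1/3}\big]
\le\Big(\sum_{\omega\in\Z^2}h(\omega)^3\rho_*(\omega)\Big)^{2/3}D^{1/3}.
\end{equation}
Since $\E[w]=1$, the case $h=1$ reads
\begin{equation}\label{eq:one}
1+\E[(w-1)^2]=\E[w^2]\le D^{1/3}.
\end{equation}

(a) We bound the minimum by its value at the trial amplitudes defined by
\[
\beta(\pmb x)=\frac1K\sum_{k=1}^KY_k(\pmb x),\qquad
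Y_k(\pmb x)=\frac{\hat f(\omega_k)}{2\pi\rho(\omega_k)}e^{i\omega_k\cdot\pmb x}.
\]
For fixed $\pmb x$, the vectors $Y_k(\pmb x)$ and $\cL Y_k(\pmb x)=p(\omega_k)Y_k(\pmb x)$ have means $f(\pmb x)$ and $\cL f(\pmb x)$. Moreover $\|Y_k(\pmb x)\|=Aw(\omega_k)/(2\pi)$, so \eqref{eq:holder} with $h=1$ and $h=\|p\|$ gives
\[
\E\big[\|Y_k(\pmb x)\|^2\big]\le\frac{A^2D^{1/3}}{(2\pi)^2},\qquad
\E\big[\|\cL Y_k(\pmb x)\|^2\big]\le\frac{\kappa A^2D^{1/3}}{(2\pi)^2}.
\]
If $Z_1,\dots,Z_K$ are independent, identically distributed, square integrable vectors with mean $z$, and $v$ is a fixed vector, then expanding the square shows that
\begin{equation}\label{eq:variance}
\E\bigg[\Big\|\frac1K\sum_{k=1}^KZ_k-v\Big\|^2\bigg]
=\|z-v\|^2+\frac{\E[\|Z_1\|^2]-\|z\|^2}{K}.
\end{equation}
For the misfit, fix $(\pmb x,\pmb u)$, take $Z_k=Y_k(\pmb x)$ and $v=\pmb u$, and then average over the data. For the penalty, take $Z_k=\cL Y_k(\pmb x)$ and $v=0$, and then integrate over $X$. Together these give
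\begin{multline}\label{eq:strong}
R_K(\rho)\le\sigma^2-\frac1K\E\big[\|f(\pmb x)\|^2\big]\\
+\frac{1+\lambda(2\pi)^2\kappa}{(2\pi)^2K}A^2D^{1/3}
+\lambda\frac{K-1}{K}\|\cL f\|_{L^2}^2 .
\end{multline}
The termwise penalty has expectation $\frac1K\E[\|\cL Y_1\|_{L^2}^2]$, so in that case the last term is absent. By \eqref{eq:one} we have $1\le D^{1/3}\le D^{1/2}$. Replacing $D^{1/3}$ by $D^{1/2}$ and multiplying the last term by $D^{1/2}$ therefore yields \eqref{eq:bound} with the stated constants.

(b) The right-hand side of \eqref{eq:bound} depends on $\rho$ only through $D$, and is strictly increasing in $D$. By \eqref{eq:one}, $D\ge1$, with equality exactly when $w=1$ almost surely, that is, when $\rho=\rho_*$.
\end{proof}

This completes the proof of the result of \cite{kst}. The next proposition serves only to show that the dependence of $\overline C$ on $K$ cannot be removed.

\begin{proposition}\label{prop:sharp}
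Let $\pmb x$ be uniform on $X$, let $\lambda>0$, and use the penalty $\|\cL\beta\|_{L^2}^2$. If \eqref{eq:bound} holds for $\rho=\rho_*$ with a constant $\overline C_K$, then
\[
\overline C_K\ge\frac{(2\pi)^2\delta(\lambda)}{A^2}K-\frac1\lambda,
\qquad\text{where}\quad
\delta(\lambda)=\sum_{\omega\in\Z^2}\frac{\|p(\omega)\hat f(\omega)\|^2}{1+(2\pi)^2\lambda\|p(\omega)\|^2}.
\]
In particular, no constant independent of $K$ exists if $\cL f\ne0$. If the same constants $\overline C_K$ work for all $\lambda>0$, then
\[
\liminf_{K\to\infty}\frac{\overline C_K}{K}\ge\frac{(2\pi)^2\|\cL f\|_{L^2}^2}{A^2}.
\]
\end{proposition}

\begin{proof}
Let $\beta$ be any trigonometric polynomial, with Fourier coefficients $\hat\beta$ normalised like $\hat f$. The noise is centred and independent of $\pmb x$, so Parseval's identity gives
\[
\E[\ell(\beta(\pmb x),\pmb u)]=\sigma^2+\sum_{\omega\in\Z^2}q(\omega),\qquad
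q=\frac{\|\hat\beta-\hat f\|^2}{(2\pi)^2}+\lambda\|p\hat\beta\|^2 .
\]
At each frequency, the triangle and Cauchy--Schwarz inequalities give
\[
\|p\hat f\|^2\le\big(\|p\|\,\|\hat\beta-\hat f\|+\|p\hat\beta\|\big)^2
\le\big((2\pi)^2\|p\|^2+\lambda^{-1}\big)\,q .
\]
Hence $\sum_\omega q(\omega)\ge\lambda\delta(\lambda)$ for every $\beta$. For $\rho=\rho_*$ the square root in \eqref{eq:bound} equals $A^2$, and so
\[
\lambda\delta(\lambda)\le R_K(\rho_*)-\sigma^2\le\frac{(1+\lambda\overline C_K)A^2}{(2\pi)^2K}.
\]
This rearranges to the first claim. The other two follow because $\delta(\lambda)>0$ when $\cL f\neq0$, and $\delta(\lambda)\uparrow\|\cL f\|_{L^2}^2$ as $\lambda\downarrow0$ by monotone convergence.
\end{proof}

\begin{remark}
For a concrete example, take $\cL=\nabla\cdot{}$ and $\hat f(\omega)=e^{-\|\omega\|^2}(1,0)$. Then $f$ is real, and $\rho_*$ is strictly positive with finite moments of all orders. The hypotheses of \cite{kst} thus hold for $\rho=\rho_*$ and a large enough $C$, while $\nabla\cdot f\ne0$.
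\end{remark}

\begin{thebibliography}{9}

\bibitem{kst}
J.~Kiessling, E.~Str\"om, and R.~Tempone, ``Wind field reconstruction with adaptive random Fourier features,'' arXiv:2102.02365, February 2021. All comments above refer to this preprint version.

\bibitem{rahimi}
A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in {\em Advances in Neural Information Processing Systems}, vol.~20, 2007.

\bibitem{pisier}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, exp.~no.~5, 1980--1981.

\bibitem{barron}
A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' {\em IEEE Transactions on Information Theory}, vol.~39, no.~3, pp.~930--945, 1993.

\bibitem{kammonen}
A.~Kammonen, J.~Kiessling, P.~Plech\'a\v{c}, M.~Sandberg, and A.~Szepessy, ``Adaptive random Fourier features with Metropolis sampling,'' {\em Foundations of Data Science}, vol.~2, no.~3, pp.~309--332, 2020. arXiv:2007.10683.

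\bibitem{kahn}
H.~Kahn and A.~W. Marshall, ``Methods of reducing sample size in Monte Carlo computations,'' {\em Journal of the Operations Research Society of America}, vol.~1, no.~5, pp.~263--278, 1953.

\bibitem{deep}
A.~Kammonen, J.~Kiessling, P.~Plech\'a\v{c}, M.~Sandberg, A.~Szepessy, and R.~Tempone, ``Smaller generalization error derived for a deep residual neural network compared to shallow networks,'' arXiv:2010.01887, 2020.

\bibitem{welper}
G.~Welper, ``Barron approximation and locally optimal weight densities for shallow neural networks,'' arXiv:2611.19798, 2026.

\bibitem{robert}
C.~P. Robert and G.~Casella, {\em Monte Carlo Statistical Methods}, 2nd~ed. Springer, 2004.

\end{thebibliography}
\end{document}
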